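# On the Stochastic Dominance Optimal Sets for Combinations of Independent Securities

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An investor holds $n$ out of $N$ securities, taking a fixed number from each of several groups. Payoffs are independent, have finitely many outcomes, and lie in $[0,1]$. We determine the stochastic dominance optimal sets for this problem, up to a small sure bonus, from linear programs with $N+1$ variables.

Under risk aversion, convex dominance adds almost nothing to pairwise dominance, and higher orders add almost nothing to the second. With any bonus above $4+2\log_2 n$, every second-order admissible combination is the best choice of an investor whose utility is a sum of concave exponentials. The bonus can be bounded independently of $n$ when outcome probabilities are bounded below.

At first order, an admissible combination may need a bonus proportional to $n$ before anyone will choose it. We show that every combination chosen by some nonsatiated investor is also chosen, with a bonus of order $n^{1/4}(\log n)^{3/4}$, by an investor whose utility is a sum of exponentials with exactly one convex term. The exponent $1/4$ cannot be lowered.

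---

A STOCHASTIC DOMINANCE ANALYSIS can give two answers when asked which alternatives a class of investors needs to consider:

(i) the *admissible set*, whose members are not dominated by any single alternative, and

(ii) the *optimal set*, whose members are each the best choice of some investor in the class.

Fishburn [6] showed that the gap between the two comes from dominance by probability mixtures, which he called convex stochastic dominance. Bawa, Bodurtha, Rao, and Suri [2] turned his conditions into linear programs. For an investor who holds one of 896 stocks, they reduced the admissible sets of the first three orders by roughly a third. They left aside the investor who holds several securities or has other income. For that investor the alternatives are combinations, and a program with one variable per alternative is exponentially large.

Later work has mainly produced tests for a given alternative. Post [16], Kuosmanen [13], and Kopa and Post [12] treat divisible portfolios on an explicit list of states. Post, Fang, and Kopa [17] and Fang and Post [5] treat decreasing absolute risk aversion and higher orders. When the feasible payoffs form a convex set, second-order admissibility and optimality essentially coincide (see Dybvig and Ross [4]). Combinations of independent securities do not form a convex set, and they have exponentially many states.

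A second literature compares sums of independent risks in pairs. Aubrun and Nechita [1] showed that exponential certainty equivalents govern first-order dominance between long sums of identically distributed risks (see also Fritz [8] and Mu, Pomatto, Strack, and Tamuz [14]). Mu et al. [15] proved that the statistics which are monotone and additive over independent risks are the weighted averages of these certainty equivalents, a class studied earlier by Goovaerts et al. [10]. They also showed that such statistics are the rules under which separate decisions never add up to a dominated one (compare Rabin and Weizsäcker [18]). These results concern admissibility. They do not identify the combinations that an expected utility maximizer can choose.

This paper identifies those combinations, up to a small sure bonus, when $n$ independent discrete payoffs in $[0,1]$ are held subject to group quotas. There are two main findings.

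First, for risk-averse investors the usual distinctions almost disappear. The admissible and optimal sets at second order, at every higher order, and under decreasing absolute risk aversion all agree up to a bonus of $O(\log n)$. One linear program describes them all.

Second, at first order the admissible and optimal sets can be far apart, but the optimal set has a simple form. Every optimal combination is nearly optimal for a utility function

$$u(x)=\beta_0e^{sx}-\sum_k\beta_ke^{-\gamma_kx},\qquad s,\ \beta_0,\ \beta_k,\ \gamma_k>0. \tag{1}$$

When the sum is nonempty, this function is concave at low wealth and convex at high wealth. That is the shape Friedman and Savage [7] used to reconcile insurance with gambling. Thus targets, kinks, and repeated changes of curvature produce almost no further choices. The necessary bonus has worst-case order $n^{1/4}$, up to a logarithmic factor. For comparison, a combination typically has a range of order $n$ and a standard deviation of order $n^{1/2}$.

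Section I defines the programs, states the theorems, and develops the tools. Section II treats risk-averse investors and first-order admissibility. Section III treats first-order optimality, and Section IV concludes.

## I. Procedures for Identifying Optimal Combinations

### A. Notation and Preliminaries

There are $N$ securities. Each has a payoff with finitely many outcomes in $[0,1]$. Let $T$ be a number such that every outcome has probability at least $1/T$. For empirical distributions, the number of observations will do.

The securities are partitioned into groups. A *combination* takes $n_g$ distinct securities from each group $g$, and $n=\sum_g n_g\ge 1$. Securities held together are independent. We identify a combination with its total payoff and write $\mathcal C$ for the set of combinations.

One group with $n=1$ gives the problem in [2]. One group with larger $n$ gives equally weighted portfolios of $n$ securities. Taking every $n_g=1$ gives $n$ separate decisions. The combinations are the vertices of the polytope

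$$\mathcal P=\Big\{\lambda\in[0,1]^N:\ \sum_{i\in g}\lambda_i=n_g\text{ for every }g\Big\}.$$

Utility functions are defined on the real line. Let $U_1$ be the class with $u'>0$, and let $U_2$ be the subclass with $u''<0$. Let $U_*$ consist of the functions (1), where the sum is finite and may be empty. Let $U_e$ consist of the nonempty finite sums $-\sum_k\beta_ke^{-\gamma_kx}$ with $\beta_k,\gamma_k>0$.

Members of $U_e$ have derivatives of alternating sign and nonincreasing absolute risk aversion (Caballé and Pomansky [3]). Hence the classes defining third- and higher-order dominance, and the class with decreasing absolute risk aversion, all lie between $U_e$ and $U_2$.

For $U\subseteq U_1$ and $X\in\mathcal C$, define

$$a_U(X)=\sup\{c:\text{ some }Y\in\mathcal C\text{ has }Eu(Y)\ge Eu(X+c)\text{ for all }u\in U\},$$

$$o_U(X)=\inf\{c:\text{ some }u\in U\text{ has }Eu(X+c)\ge Eu(Y)\text{ for all }Y\in\mathcal C\}.$$

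These margins measure the sure bonus that $X$ needs to become admissible and optimal, respectively. An admissible combination has $a_U=0$, and an optimal one has $o_U=0$. We have $0\le a_U\le o_U$, and neither margin falls when $U$ shrinks. If a mixture of combinations dominates $X+c$ for the class $U$, then $o_U(X)\ge c$. In the proofs, dominance is understood in the weak sense.

For a bounded random variable $S$, let $F_S$ be its distribution function and $\bar F_S=1-F_S$. Put

$$\Lambda_S(t)=\ln Ee^{tS},\qquad K_S(t)=\Lambda_S(t)/t.$$

Thus $K_S(t)$ is the certainty equivalent at constant absolute risk aversion $-t$. It extends to a continuous nondecreasing function on $[-\infty,\infty]$, with values $\min S$, $ES$, and $\max S$ at $-\infty$, $0$, and $\infty$. Both $\Lambda$ and $K$ are additive over independent sums.

Write $\Lambda_i$ and $K_i$ for security $i$. For $\lambda\in\mathcal P$, put $\Lambda_\lambda=\sum_i\lambda_i\Lambda_i$ and $K_\lambda=\sum_i\lambda_iK_i$.

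The derivatives of $\Lambda_i$ are cumulants of a distribution on $[0,1]$. Therefore $|\Lambda_i'''|\le\Lambda_i''\le 1/4$ and $|\Lambda_i''''|\le1/4$. Using $K_i(t)=\int_0^1\Lambda_i'(vt)\,dv$, we obtain, for every security $i$ and combination $X$,

$$|K_i''|\le\tfrac1{12},\qquad |K_i'''|\le\tfrac1{16},\qquad e^{-|t|}\operatorname{Var}X\le\Lambda_X''(t)\le e^{|t|}\operatorname{Var}X. \tag{2}$$

### B. The Linear Programs and the Main Theorems

Fix $X\in\mathcal C$ and put $d_\lambda=K_\lambda-K_X$. Define

$$Z_-(X)=\max\{z:\ \lambda\in\mathcal P,\ d_\lambda(t)\ge z\text{ for all }t\le0\}, \tag{PI.1}$$

$$Z_0(X)=\max\{z:\ \lambda\in\mathcal P,\ d_\lambda(t)\ge z\text{ for all real }t\}, \tag{PI.2}$$

$$Z_*(X)=\inf_{s>0}\ \max\Big\{z:\ \lambda\in\mathcal P,\ \frac{s\,d_\lambda(s)+|t|\,d_\lambda(t)}{s+|t|}\ge z\text{ for all }t\le0\Big\}. \tag{PI.3}$$

Each maximization is linear in the $N+1$ variables $(\lambda,z)$. Finally, put

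$$b=\max\{1,\ln T\},\qquad \ell=\min\{2+2\log_2n,\ 21+2\log_2b\}.$$

**THEOREM 1** (Risk-Averse Admissible and Optimal Sets). *For every class $U$ with $U_e\subseteq U\subseteq U_2$ and every $X\in\mathcal C$,*

$$Z_-(X)-2-\ell\ \le\ a_U(X)\ \le\ o_U(X)\ \le\ Z_-(X).$$

**THEOREM 2** (First-Order Admissible Set). *For every $X\in\mathcal C$,*

$$Z_0(X)-2-\ell\ \le\ a_{U_1}(X)\ \le\ Z_0(X).$$

**THEOREM 3** (First-Order Optimal Set). *There is an absolute constant $C$ such that, for every class $U$ with $U_*\subseteq U\subseteq U_1$ and every $X\in\mathcal C$,*

$$Z_*(X)-Cn^{1/4}[\ln(n+2)]^{3/4}\ \le\ o_U(X)\ \le\ Z_*(X).$$

**THEOREM 4** (Gaps at First Order).

(i) *For every $n$, some choice set of the above form contains a first-order admissible $X$ with $o_{U_1}(X)\ge n/10$.*

(ii) *There is an absolute constant $c_0>0$ such that, for all large $n$, some choice set of the above form contains an $X$ with*

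$$Z_*(X)\ \ge\ o_{U_*}(X)\ \ge\ o_{U_1}(X)+c_0n^{1/4}.$$

*B.1. The Dual Programs.* All measures on the parameter $t$ will be nonnegative and finitely supported. We write $|\mu|$ for total mass and $\delta_t$ for a unit mass at $t$.

A measure $\mu$ gives security $i$ the *score* $\int K_i\,d\mu$. Put

$$V(\mu)=\max_{\lambda\in\mathcal P}\int d_\lambda\,d\mu.$$

This is the gain in total score from replacing $X$ by the $n_g$ highest-scoring securities of each group. The function $V$ is positively homogeneous and subadditive.

Let $\mathcal M_-$ be the set of measures on $(-\infty,0)$. Let $\mathcal M_*$ be the set of measures which have no mass at zero, have exactly one positive support point $s$, and satisfy

$$\sum_{t<0}\frac{\mu(t)}{|t|}\le\frac{\mu(s)}s. \tag{3}$$

For a given $s$, the probability measures in $\mathcal M_*$ form the convex hull of the measures $(s\delta_s+|t|\delta_t)/(s+|t|)$ with $t\le0$. These two-point scores appear in [15] in connection with the betweenness axiom.

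By the minimax theorem, $Z_-$, $Z_0$, and $Z_*$ are infima of $V$ over probability measures. The infimum is over $\mathcal M_-$ for $Z_-$, is unrestricted for $Z_0$, and is over $\mathcal M_*$ for $Z_*$. By continuity, allowing mass at zero does not change the first infimum.

Any member of $\mathcal M_-$ becomes a member of $\mathcal M_*$ when an arbitrarily small mass is added at a sufficiently small $s>0$. Since $|d_\lambda|\le n$, it follows that

$$Z_0(X)\le Z_*(X)\le Z_-(X). \tag{4}$$

The theorems therefore say that admissible and optimal combinations are, within the stated errors, the maximizers of additive scores. Arbitrary weights describe first-order admissibility. Weights with one positive support point and property (3) describe first-order optimality. Weights on $t<0$ describe both notions under risk aversion.

*B.2. Finite Programs.* For $0<\varepsilon\le1/2$, the three values can be obtained within $O(\varepsilon)$ from finite programs. Put $R=nb/\varepsilon$. We have $|K_i(t)-K_i(0)|\le|t|$, and $K_i(t)$ is within $b/|t|$ of its limit at the corresponding end of the line. Hence $d_\lambda$ varies by $O(\varepsilon)$ on each of the sets $|t|\le1/R$, $t\ge R$, and $t\le-R$.

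For $s\le R^{-2}$, the fraction in (PI.3) is then within $O(\varepsilon)$ of $d_\lambda(t)$. For $s\ge R^2$, it is within $O(\varepsilon)$ of a weighted average of $d_\lambda(\pm\infty)$, and the set of possible weights does not depend on $s$. We may thus restrict $s$ to $[R^{-2},R^2]$ and $|t|$ to $[R^{-3},R^3]$.

Finally, $|tK_i'|=|\Lambda_i'-K_i|\le1$, so a geometric grid with ratio $1+\varepsilon/n$ suffices. It has $O((n/\varepsilon)\ln R)$ points.

### C. Sums of Independent Payoffs

Call $S$ a *unit sum* if it is a constant plus a finite sum of independent variables, each with finitely many values in $[0,1]$. Define the possibly infinite integrals

$$A_S(c)=\int_{-\infty}^0e^{tc-\Lambda_S(t)}\,dt,\qquad B_S(c)=\int_0^\infty e^{tc-\Lambda_S(t)}\,dt.$$

The first lemma recovers the distribution function from these integrals, up to a unit shift. Its proof combines exponential tilting with a covariance identity familiar from Stein's method (Goldstein and Reinert [9]).

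**LEMMA 1.** *Let $S$ be a unit sum and let $\min S\le c<\max S$. Put $H_S(c)=\operatorname{Cov}(S,1_{\{S>c\}})>0$. Then*

$$A_S(c+1)\le\frac{\bar F_S(c)}{H_S(c)}\le A_S(c-1),\qquad B_S(c-1)\le\frac{F_S(c)}{H_S(c)}\le B_S(c+1). \tag{5}$$

*Consequently,*

$$\frac{A_S(c+1)}{B_S(c+1)}\le\frac{\bar F_S(c)}{F_S(c)}\le\frac{A_S(c-1)}{B_S(c-1)}. \tag{6}$$

*Proof:* After translation, $S=\sum_j\xi_j$ with $\xi_j\in[0,1]$. Let $p(t)$ be the probability of $S>c$ under the law with density $e^{tS-\Lambda_S(t)}$. Then $p(-\infty)=0$, $p(0)=\bar F_S(c)$, $p(\infty)=1$, and $p'(0)=H_S(c)$.

The summands remain independent under the tilted law. Let $\xi_j'$ be an independent copy of $\xi_j$, and let $\Omega_j$ be the event $S-\xi_j+\xi_j'\le c<S$. Symmetry in $(\xi_j,\xi_j')$ gives

$$p'(t)=\sum_j\operatorname{Cov}_t(\xi_j,1_{\{S>c\}})=\sum_jE_t[(\xi_j-\xi_j')1_{\Omega_j}].$$

Under the original law, this reads

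$$p'(t)=e^{tc-\Lambda_S(t)}\sum_jE\Big[(\xi_j-\xi_j')1_{\Omega_j}\exp\big\{t\,[S-c+\xi_j'-K_{\xi_j}(t)]\big\}\Big].$$

On $\Omega_j$ we have $\xi_j'<S-c+\xi_j'\le\xi_j$. Both $S-c+\xi_j'$ and $K_{\xi_j}(t)$ therefore lie in $[0,1]$, and so

$$e^{-|t|}\le\frac{p'(t)}{H_S(c)\,e^{tc-\Lambda_S(t)}}\le e^{|t|}.$$

Integrating the resulting bounds on $p'$ over each half-line proves (5). ∎

The next lemma converts inequalities between certainty equivalents into dominance. Part (i) is a finite-sample form of the comparison in [1].

**LEMMA 2.** *Let $W$ and $Y$ be unit sums.*

(i) *If $K_Y\ge K_W$ everywhere, then $Y+2$ dominates $W$ at first order.*

(ii) *If $K_Y\ge K_W$ on $(-\infty,0]$, then $Y+2$ dominates $W$ at second order.*

(iii) *Suppose that $\max W-\min W\le n$ and that $K_Y\ge K_W$ on $(-\infty,s_1]$, where $s_1>0$. If $s_1[K_W(s_1)-x-1]\ge2\ln(n+1)$, then*

$$F_W(x+3)-F_Y(x)\ge\frac{\bar F_Y(x)\,F_W(x+3)}{n+2}. \tag{7}$$

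*Proof:* In all three cases, $A_Y\ge A_W$, $\min Y\ge\min W$, and $EY\ge EW$.

(i) Here also $B_Y\le B_W$ and $\max Y\ge\max W$. We must show that $\bar F_Y(c-2)\ge\bar F_W(c)$. This is immediate if the left side is one or the right side is zero. Otherwise Lemma 1 applies to both variables and gives

$$\frac{\bar F_Y(c-2)}{F_Y(c-2)}\ge\frac{A_Y(c-1)}{B_Y(c-1)}\ge\frac{A_W(c-1)}{B_W(c-1)}\ge\frac{\bar F_W(c)}{F_W(c)}.$$

(ii) Put $S=Y+2$ and $\Delta(c)=\int_{-\infty}^c(F_S-F_W)$. Suppose that $\Delta(c)>0$ and $F_S(c)\ge F_W(c)$ at some $c$. The first inequality means that

$$E(S-c)_+-E(W-c)_+>ES-EW\ge0.$$

It follows that $\bar F_W(c)\ge\bar F_S(c)>0$. Also $\Delta(c)>0$ forces $c>\min S\ge\min W$, so Lemma 1 applies to both variables.

Since $H_S(c)=E(S-c)_++(c-ES)\bar F_S(c)$, and likewise for $W$, we obtain

$$\frac{H_S(c)}{\bar F_S(c)}-\frac{H_W(c)}{\bar F_W(c)}\ge\frac{E(S-c)_+-E(W-c)_+}{\bar F_W(c)}-(ES-EW)>0.$$

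This contradicts (5), which gives

$$\frac{\bar F_S(c)}{H_S(c)}\ge A_Y(c-1)\ge A_W(c-1)\ge\frac{\bar F_W(c)}{H_W(c)}.$$

Thus $\Delta$ decreases wherever it is positive. It vanishes far to the left, so it is never positive.

(iii) It suffices to prove

$$\bar F_W(x+3)F_Y(x)\le\frac{n+1}{n+2}\,\bar F_Y(x)F_W(x+3), \tag{8}$$

because the left side of (7) equals $\bar F_Y(x)F_W(x+3)-\bar F_W(x+3)F_Y(x)$.

Assume that the left side of (8) is positive. Then $\min W\le\min Y\le x$ and $x+3<\max W$. Also $x<K_W(s_1)\le\max Y$. Hence Lemma 1 applies to $Y$ at $x$ and to $W$ at $x+3$.

Put $v=K_W(s_1)-x-1>0$ and $J=\int_0^{s_1}e^{t(x+1)-\Lambda_W(t)}dt$. Monotonicity of $K_W$ gives $J\ge(1-e^{-s_1v})/v$. For $t\ge s_1$ we have $K_Y(t)\ge K_W(s_1)$. Therefore

$$B_Y(x+1)\le J+\frac{e^{-s_1v}}v\le\frac J{1-e^{-s_1v}}\le\frac{(n+1)^2}{n(n+2)}B_W(x+2).$$

Next, $f(t)=e^{t(x+2)-\Lambda_W(t)}$ decays exponentially at $-\infty$ and satisfies $f'\le nf$. Integration by parts over $t\le0$ gives $\int f=\int|t|f'\le n\int|t|f$. Hence

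$$A_Y(x+1)\ge A_W(x+1)\ge\int_{-\infty}^0(1+|t|)f(t)\,dt\ge\frac{n+1}nA_W(x+2).$$

Inserting these two estimates in (6) proves (8). ∎

We also need a converse to the Chernoff bound.

**LEMMA 3.** *If $S$ is a unit sum with $\max S-\min S\le n$, then for every $c$,*

$$(n+2)\Pr(S>c-2)\ge\inf_{s\ge0}e^{\Lambda_S(s)-sc},\qquad (n+2)\Pr(S<c+2)\ge\inf_{t\le0}e^{\Lambda_S(t)-tc}.$$

*Proof:* Let $q\le1$ be the first infimum. The first claim is immediate if $q=0$ or $\Pr(S>c-2)=1$. Otherwise $\min S\le c-2<\max S$, and

$$A_S(c-1)\ge\frac1{c-1-\min S}\ge\frac1{n+1},\qquad B_S(c-1)\le\frac1q\int_0^\infty e^{-s}ds=\frac1q.$$

By (6), the odds of $S>c-2$ are at least $q/(n+1)$. The probability is thus at least $q/(n+2)$. Applying this to $-S$ gives the second claim. ∎

### D. Rounding a Fractional Solution

The programs produce points of $\mathcal P$, which must be replaced by actual combinations. We use repeated passage to a basic solution, as in Karmarkar and Karp [11]. The result plays the part of the Shapley-Folkman lemma (Starr [19]) for a continuum of constraints.

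**LEMMA 4.** *For every $\lambda\in\mathcal P$ there is a $Y\in\mathcal C$ with $|K_Y(t)-K_\lambda(t)|\le\ell$ for all $t$.*

*Proof:* Let $r$ be the sum of the fractional coordinates of $\lambda$. It is an integer, at most $n$. Given $q$ points of $[-\infty,\infty]$, consider the members of $\mathcal P$ that keep the integral coordinates of $\lambda$ and the values of $K_\lambda$ at these points. Let $\tilde\lambda$ be a vertex of this polytope.

If $\tilde\lambda$ has $k_g$ fractional coordinates in group $g$, counting equality constraints gives $\sum_{g:k_g>0}(k_g-1)\le q$. In each such group, the fractional coordinates sum to an integer smaller than $k_g$. Hence the new value of $r$ is at most $q$.

Let $f=\sum\lambda_iK_i$ and $\tilde f=\sum\tilde\lambda_iK_i$, both summed over the coordinates that are fractional in $\lambda$. These functions are nondecreasing, take values in $[0,r]$, and agree at the chosen points. The error of the step is $\sup|f-\tilde f|$.

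For the first bound, take $q=\lfloor r/2\rfloor$. For $j=1,\dots,q$, choose a point at which $f=jr/(q+1)$. Use $-\infty$ or $\infty$ if this level is below or above the range of $f$. By monotonicity, the error is at most $r/(q+1)\le2$. Repeating the step reaches a combination with total error at most $2+2\log_2r$.

For the second bound, choose the points differently as long as $r\ge256b$. Put $p=\lfloor r/12\rfloor\ge r/13$. The function $\tau\mapsto K_i(1/\tau)=\tau\Lambda_i(1/\tau)$ is convex for $\tau>0$. Its slope is $\Lambda_i(t)-t\Lambda_i'(t)$ at $t=1/\tau$. This lies in $[-b,0]$, because the largest outcome has probability at least $1/T$.

We can therefore divide $0\le\tau\le1$, using at most $2p$ points, into cells of length at most $1/p$ on which the slope of $f(1/\tau)$ varies by at most $rb/p$. On each cell, both convex functions lie between their common chord and the extension of a neighboring chord. Thus $|f-\tilde f|\le2rb/p^2$ for $t\ge1$.

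The range $t\le-1$ is symmetric. On $[-1,1]$, a grid of spacing $1/p$ gives a smaller error by (2). In all we use at most $6p\le r/2$ points, and the error is at most $338b/r$.

Since $r$ is at least halved each time, these errors sum to less than $3$. Once $r<256b$, the first procedure finishes with a further error of at most $18+2\log_2b$. ∎

## II. Risk-Averse Optimal Sets and First-Order Admissibility

A score is generally not an expected utility. For the classes $\mathcal M_-$ and $\mathcal M_*$, however, its maximizer is the best choice of an investor whom we can exhibit.

**LEMMA 5.** *Let $\mu$ be a probability measure in $\mathcal M_-$ or $\mathcal M_*$, and put $X'=X+V(\mu)$. The function*

$$u(x)=\sum_t\frac{\mu(t)}t\,e^{tx-\Lambda_{X'}(t)} \tag{9}$$

*belongs to $U_e$ or $U_*$, respectively, and $Eu(X')\ge Eu(Y)$ for every $Y\in\mathcal C$.*

*Proof:* Membership is clear. Put $D=\Lambda_Y-\Lambda_{X'}$. The definition of $V$ gives $\sum_t\mu(t)D(t)/t\le0$, while

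$$Eu(Y)-Eu(X')=\sum_t\frac{\mu(t)}t\big(e^{D(t)}-1\big).$$

If $\mu\in\mathcal M_-$, the right side is nonpositive because $e^D-1\ge D$.

If $\mu\in\mathcal M_*$, put $\nu(t)=s\mu(t)/(|t|\mu(s))$ for $t<0$. By (3), adding mass at zero makes $\nu$ a probability measure. Since $D(0)=0$, we have $D(s)\le\int D\,d\nu$. Jensen's inequality gives

$$e^{D(s)}-1\le\int(e^D-1)\,d\nu.$$

Multiplying by $\mu(s)/s$ proves the claim. ∎

*Proof of Theorem 1:* Lemma 5 gives $o_U(X)\le o_{U_e}(X)\le Z_-(X)$. Conversely, round a solution of (PI.1) by Lemma 4. This yields $Y\in\mathcal C$ with $K_Y\ge K_X+Z_-(X)-\ell$ on $(-\infty,0]$. By Lemma 2(ii), $Y$ dominates $X+Z_-(X)-\ell-2$ at second order, and hence for the class $U$. ∎

*Proof of Theorem 2:* If $Y$ dominates $X+c$ at first order, exponential utilities give $K_Y\ge K_X+c$ everywhere. Thus $c\le Z_0(X)$. For the lower bound, round a solution of (PI.2) and apply Lemma 2(i). ∎

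In particular, a second-order admissible $X$ has $Z_-(X)\le2+\ell$. With any larger bonus, it is the best choice of an investor in $U_e$, whose utility is given by (9).

## III. First-Order Optimal Sets

### A. Construction of a Dominating Mixture

The upper bound in Theorem 3 follows from Lemma 5. For the lower bound, we construct a mixture that dominates $X$ by almost $Z_*(X)$.

Nearly all of its probability goes to one combination, which handles the outcomes below a critical level. Each higher level is handled by a separate combination, whose probability is small enough that its lower tail does no harm. The two parts are linked by duality. The last level at which no separate combination is available supplies a measure $\mu_0$, and this measure is used to show that the main combination exists.

*Proof of Theorem 3:* Write $z=Z_*(X)$, and put

$$L=4\ln(n+2),\qquad s_0=(L/n)^{1/4},\qquad h=L/s_0=ns_0^3=n^{1/4}L^{3/4}.$$

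We must show that $o_{U_1}(X)\ge z-O(h)$. All implied constants are absolute. If $s_0>1/80$, then $z\le n\le80^3h$ and there is nothing to prove. Assume $s_0\le1/80$.

Put $G(\mu)=V(\mu)-z|\mu|$. This function is positively homogeneous and subadditive. By duality and (4),

$$G(\mu)\ge0\quad\text{if }\mu\in\mathcal M_*\text{ or if }\mu\text{ is supported on }(-\infty,0]. \tag{10}$$

Let $W=X+z-h$, with mean $m$ and variance $\sigma^2$. Write $\Lambda=\Lambda_W$ and $I(c)=\sup_{s\ge0}\{sc-\Lambda(s)\}$.

*Step 1: The critical level.* A *level* is a number $c\in\{m,m+1,m+2,\dots\}$ with $c\le\max W$. There are at most $n+1$ levels, and $I$ is finite at each. Call $c$ *covered* if some $\lambda\in\mathcal P$ satisfies

$$\Lambda_\lambda(t)-\Lambda(t)+sc-\Lambda_\lambda(s)\le I(c)-L\quad\text{for all }t\le0<s. \tag{11}$$

The level $m$ is not covered: take $t=0$, let $s\to0$, and use $I(m)=0$. Let $c^*$ be the largest level that is not covered.

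By compactness, finitely many of the inequalities (11) for $c^*$ are already inconsistent on $\mathcal P$. By separation, some convex combination of them is violated by every $\lambda\in\mathcal P$. Let $s>0$ now denote the average of their values of $s$, and let $\nu$ be the distribution of their values of $t$. Convexity of $\Lambda_\lambda$ gives

$$\int(\Lambda_\lambda-\Lambda)\,d\nu+sc^*-\Lambda_\lambda(s)>I(c^*)-L\quad\text{for all }\lambda\in\mathcal P.$$

Define $\mu_0=s\delta_s+|t|\,\nu(dt)$. It belongs to $\mathcal M_*$, and

$$\int(K_\lambda-K_W)\,d\mu_0=(\Lambda_\lambda-\Lambda)(s)-\int(\Lambda_\lambda-\Lambda)\,d\nu.$$

Maximizing over $\lambda$ yields

$$G(\mu_0)+h|\mu_0|+\big[I(c^*)-sc^*+\Lambda(s)\big]\le L.$$

All three terms are nonnegative. Consequently,

$$G(\mu_0)\le L,\qquad s\le|\mu_0|\le s_0,\qquad I(c^*)\le sc^*-\Lambda(s)+L. \tag{12}$$

*Step 2: Location of the critical level.* Put

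$$r=\max\big\{2s,\ \min\{2s_0,\sqrt L/\sigma\}\big\},\qquad s_1=20r,$$

where $\sqrt L/0=\infty$. Then $s_1\le40s_0\le1/2$, so (2) gives $\sigma^2/2\le\Lambda''\le2\sigma^2$ on $[0,s_1]$. Also, either $r\ge2s_0$ or $r\ge\sqrt L/\sigma$. In both cases $L/r\le\sigma^2r+h/2$.

Since $rc^*-\Lambda(r)\le I(c^*)$ and $r-s\ge r/2$, the last inequality in (12) gives

$$c^*\le\Lambda'(r)+2L/r\le m+2\sigma^2r+2L/r.$$

On the other hand, $K_W(s_1)\ge m+\sigma^2s_1/4=m+5\sigma^2r$. Therefore

$$K_W(s_1)-c^*\ge3\sigma^2r-2L/r\ge L/r-3h/2. \tag{13}$$

*Step 3: The main combination.* We claim that there is an absolute constant $C_1>0$ such that

$$G(\mu)\ge-C_1h\quad\text{for every probability measure }\mu\text{ on }(-\infty,s_1]. \tag{14}$$

Put $\mu_1=\mu+\mu_0/s_0$. By (12), $|\mu_1|\le2$ and $G(\mu)\ge G(\mu_1)-h$.

Let $\tau=160s_0$, so that $\tau\ge s_1$, and let $\rho$ be the restriction of $\mu_1$ to $(-\tau,s_1]$. We replace $\rho$ by its two-point Gauss-Radau quadrature. Define

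$$s'=\frac{\int t(t+\tau)\,d\rho}{\int(t+\tau)\,d\rho}\in(-\tau,s_1],\qquad p=\frac{\int(t+\tau)\,d\rho}{s'+\tau}.$$

The Cauchy-Schwarz inequality gives $p\le|\rho|$. Since $\rho$ has mass at least $s/s_0$ at $s$, we also have

$$p\ge\frac s{2s_0}. \tag{15}$$

The measure $p\delta_{s'}+(|\rho|-p)\delta_{-\tau}$ has the same moments of orders zero, one, and two as $\rho$. Substitute it for $\rho$ in $\mu_1$, and call the result $\mu_2$. By (2), $|d_\lambda'''|\le n/8$. Taylor's theorem at zero then gives

$$|G(\mu_1)-G(\mu_2)|\le n\tau^3/12=O(h).$$

Apart from its atom at $s'$, all the mass of $\mu_2$ lies at or below $-\tau$, and that mass is at most $2$. If $s'\le0$, then $G(\mu_2)\ge0$ by (10). If $s'>0$ and $p/s'\ge2/\tau$, then $\mu_2\in\mathcal M_*$ and again $G(\mu_2)\ge0$.

In the remaining case, $s'>0$ and $p<2s'/\tau\le r/(4s_0)$. Comparison with (15) shows that $r>2s$, and hence $r\le\sqrt L/\sigma$. Move the atom at $s'$ to zero. Since $K_\lambda$ is nondecreasing,

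$$d_\lambda(s')\ge d_\lambda(0)-[K_W(s')-m]\ge d_\lambda(0)-\sigma^2s'.$$

Applying (10) to the measure after the move, we find

$$G(\mu_2)\ge-p\sigma^2s'\ge-2\sigma^2s_1^2/\tau\ge-5h.$$

This proves (14).

By the minimax theorem, some $\lambda\in\mathcal P$ has $d_\lambda\ge z-C_1h$ on $(-\infty,s_1]$. Round it to a combination by Lemma 4, and add the constant $\eta=C_1h+\ell$. The resulting variable $Y$ satisfies

$$K_Y\ge K_W\quad\text{on }(-\infty,s_1]. \tag{16}$$

*Step 4: The other combinations.* Every level $c>c^*$ is covered. Round a solution $\lambda$ of (11), add $\eta$, and call the result $Y_c$. Since $K_{Y_c}\ge K_\lambda$ everywhere, (11) remains true with $\Lambda_{Y_c}$ in place of $\Lambda_\lambda$. In particular,

$$w_c=\sup_{t\le0}\{\Lambda_{Y_c}(t)-\Lambda(t)\}$$

is finite and nonnegative.

The Chernoff bound for $Y_c$ and Lemma 3 for $W$ give, for every $x$,

$$e^{-w_c}F_{Y_c}(x)\le\inf_{t\le0}e^{\Lambda(t)-tx}\le(n+2)F_W(x+3). \tag{17}$$

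Lemma 3 for $Y_c$, inequality (11), and the Chernoff bound for $W$ give

$$e^{-w_c}\Pr(Y_c>c-2)\ge\frac{e^{L-I(c)}}{n+2}\ge(n+2)^3\Pr(W\ge c). \tag{18}$$

Let $M$ be the mixture that selects $Y_c$ with probability $\pi_c=e^{-w_c}/(n+2)^3$ for each level $c>c^*$, and selects $Y$ otherwise. There are at most $n$ such levels, so the probabilities $\pi_c$ sum to less than one.

*Step 5: Dominance.* We show that

$$F_M(x)\le F_W(x+2h+3)\quad\text{for all }x. \tag{19}$$

Suppose first that $x+1\le c^*-2h$. By (13), $s_1[K_W(s_1)-x-1]\ge20L$. Together with (16), this allows us to apply Lemma 2(iii). Using (17) and then (7),

$$F_M(x)-F_Y(x)\le\bar F_Y(x)\sum_c\pi_cF_{Y_c}(x)\le\frac{\bar F_Y(x)F_W(x+3)}{n+2}\le F_W(x+3)-F_Y(x).$$

This gives (19).

Suppose next that $x+1>c^*-2h$. Let $c$ be the least member of $\{m,m+1,\dots\}$ with $c>c^*$ and $c\ge x+2$. Then $c\le x+2h+3$. If $c>\max W$, the right side of (19) is one. Otherwise $c$ is a level, and (18) gives

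$$\Pr(M>x)\ge\pi_c\Pr(Y_c>c-2)\ge\Pr(W\ge c)\ge\Pr(W>x+2h+3).$$

Thus (19) holds everywhere.

The variable $M-\eta$ is a mixture of combinations. By (19), it dominates $X+z-3h-3-\eta$ at first order. Since $\ell=O(L)=O(h)$, we conclude that $o_U(X)\ge o_{U_1}(X)\ge z-O(h)$. ∎

### B. Two Examples

Both examples have $n$ identical groups, with one security taken from each.

*Proof of Theorem 4(i):* Each group contains the following securities.

| Security | Outcomes | Probabilities | Mean plus maximum |
|---|---|---|---|
| $S_0$ | 0, 0.5, 0.9 | 0.18, 0.80, 0.02 | 1.318 |
| $S_1$ | 0.6 | 1 | 1.200 |
| $S_2$ | 0.1, 1 | 0.9, 0.1 | 1.190 |

Let $X$ take $S_0$ from every group. The mean plus the maximum is additive and respects first-order dominance. Since $X$ is its unique maximizer, $X$ is admissible.

However, choosing $S_1$ with probability $0.8$ and $S_2$ with probability $0.2$ reproduces the distribution of $S_0+0.1$. Doing so independently in every group gives a mixture distributed as $X+n/10$. ∎

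*Proof of Theorem 4(ii):* Consider the polynomials

$$p_1(y)=3(2-y),\qquad p_2(y)=-y(y-2)(y-4),\qquad p_3(y)=y(y-4).$$

All three are nonnegative for $y\le0$. At every $y>0$, at least one is nonnegative. Each satisfies $p_i(1)+p_i(4)=-3$.

Put $\delta=n^{-1/4}$ and $\varepsilon=\kappa\delta^3$, where $\kappa>0$ is a small constant. The implied constants below do not depend on $\kappa$ or $n$. Let $S_0$ be uniform on $\{0,1/5,\dots,4/5\}$. With $y(t)=(e^{t/5}-1)/\delta$, define $S_1,S_2,S_3$ by

$$Ee^{tS_i}=Ee^{tS_0}+\varepsilon\,(e^{t/5}-1)\,p_i(y(t)).$$

The added term is a polynomial of degree at most four in $e^{t/5}$. Its coefficients are $O(\kappa)$ and sum to zero. For small $\kappa$, the formula therefore defines distributions on the same five points. For $t\ne0$, the difference $K_{S_i}(t)-K_{S_0}(t)$ has the sign of $p_i(y(t))$.

Each group contains $S_0$ and the three securities $S_i+3\varepsilon/10$. Let $X$ take $S_0$ from every group, and put $\Delta=3n\varepsilon/10=0.3\kappa n^{1/4}$.

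Given $u\in U_*$ with positive exponent $s$, choose $i$ with $p_i(y(s))\ge0$. Let $Y$ take security $i$ from every group. Then $K_Y\ge K_X+\Delta$ at every exponent of $u$, so $Eu(Y)\ge Eu(X+\Delta)$. Hence $o_{U_*}(X)\ge\Delta$.

Now define $t_1$ and $t_2$ by $y(t_1)=1$ and $y(t_2)=4$. Both are positive and $O(\delta)$, and

$$K_{S_i}(t_k)-K_{S_0}(t_k)=\tfrac15\varepsilon\,p_i(y(t_k))+O(\varepsilon\delta).$$

For any $Y\in\mathcal C$, put $v_k=K_Y(t_k)-K_X(t_k)$. The identity $p_i(1)+p_i(4)=-3$ gives

$$v_1+v_2=O(n\varepsilon\delta)=O(\kappa),\qquad |v_k|=O(\kappa n^{1/4}),\qquad t_k|v_k|=O(\kappa).$$

Take the increasing utility function $u(x)=\sum_{k=1}^2e^{t_kx-\Lambda_X(t_k)}/t_k$, which has two convex terms. For small $\kappa$,

$$Eu(Y)-Eu(X)=\sum_k\frac{e^{t_kv_k}-1}{t_k}\le\sum_k(v_k+t_kv_k^2)=O(\kappa+\kappa^2n^{1/4}).$$

Since $Eu(X+c)-Eu(X)\ge2c$, we have $o_{U_1}(X)=O(\kappa+\kappa^2n^{1/4})$. Fix $\kappa$ small enough. For all large $n$, this margin is at most $\Delta/2$. Lemma 5 gives $Z_*(X)\ge o_{U_*}(X)$, which completes the proof. ∎

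### C. Other Income and Repeated Problems

**COROLLARY 1.** *Add to every combination the same random variable $Q$, independent of the securities, with $Ee^{tQ}<\infty$ for all $t$. Restrict attention to utility functions with $E|u(Q+x)|<\infty$ for all $x$. Then Theorems 1, 2, and 3 hold with the same program values and the same errors.*

*Proof:* Each lower bound was obtained from first- or second-order dominance, and adding $Q$ preserves both. The upper bounds use only sums of exponentials and the differences $\Lambda_Y-\Lambda_X$, from which $\Lambda_Q$ cancels. ∎

This covers independent outside income, including normally distributed income. It also covers a common factor added to all payoffs in each group, provided the factors are independent of the security-specific terms and have finite exponential moments. The factors may depend on one another, since the quotas give every combination the same total exposure.

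**COROLLARY 2.** *Let $X^{(k)}$ repeat $X$ in $k$ independent copies of the choice problem. Then $o_{U_1}(X^{(k)})/k\to Z_*(X)$. Moreover, $o_{U_1}(X^{(k)})=0$ for every $k$ if and only if $Z_*(X)=0$.*

*Proof:* Replication multiplies every $V(\mu)$ by $k$, so $Z_*(X^{(k)})=kZ_*(X)$. Both claims follow from Theorem 3. ∎

## IV. Conclusions

For combinations of independent bounded securities under group quotas, optimal sets can be determined approximately without listing the alternatives. The programs give a three-way classification like that in [2]. A combination that maximizes a score of the relevant class is optimal, and (9) exhibits an investor who chooses it. A combination whose program value exceeds the stated error is dominated. Every remaining combination becomes optimal with any bonus above that error.

Under risk aversion, convex dominance and higher-order restrictions remove only those admissible combinations that were already within $2+\ell$ of being chosen. With equal weights, this is $O((\log n)/n)$ per dollar invested, and $O(1/n)$ for fixed $T$. At first order, convex dominance can remove admissible combinations by a fixed amount per dollar. Those it leaves are described by a single convex exponential term together with concave ones, within $O(n^{-3/4}(\log n)^{3/4})$ per dollar.

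The exponent in this last bound is sharp. We have not determined whether its logarithmic factor is needed, or whether $\ell$ in Theorem 1 can be replaced by an absolute constant. The constant in Theorem 3 has not been optimized and is large.

## REFERENCES

1. G. Aubrun and I. Nechita. "Stochastic Domination for Iterated Convolutions and Catalytic Majorization." *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques* 45 (2009), 611–25.
2. V. S. Bawa, J. N. Bodurtha Jr., M. R. Rao, and H. L. Suri. "On Determination of Stochastic Dominance Optimal Sets." *Journal of Finance* 40 (1985), 417–31.
3. J. Caballé and A. Pomansky. "Mixed Risk Aversion." *Journal of Economic Theory* 71 (1996), 485–513.
4. P. H. Dybvig and S. A. Ross. "Portfolio Efficient Sets." *Econometrica* 50 (1982), 1525–46.
5. Y. Fang and T. Post. "Higher-Degree Stochastic Dominance Optimality and Efficiency." *European Journal of Operational Research* 261 (2017), 984–93.
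6. P. C. Fishburn. "Convex Stochastic Dominance with Continuous Distribution Functions." *Journal of Economic Theory* 7 (1974), 143–58.
7. M. Friedman and L. J. Savage. "The Utility Analysis of Choices Involving Risk." *Journal of Political Economy* 56 (1948), 279–304.
8. T. Fritz. "The Asymptotic Comparison of Random Walks on Topological Abelian Groups." arXiv:2004.13655.
9. L. Goldstein and G. Reinert. "Stein's Method and the Zero Bias Transformation with Application to Simple Random Sampling." *Annals of Applied Probability* 7 (1997), 935–52.
10. M. J. Goovaerts, R. Kaas, R. J. A. Laeven, and Q. Tang. "A Comonotonic Image of Independence for Additive Risk Measures." *Insurance: Mathematics and Economics* 35 (2004), 581–94.
11. N. Karmarkar and R. M. Karp. "An Efficient Approximation Scheme for the One-Dimensional Bin-Packing Problem." *Proceedings of the 23rd Annual Symposium on Foundations of Computer Science* (1982), 312–20.
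12. M. Kopa and T. Post. "A Portfolio Optimality Test Based on the First-Order Stochastic Dominance Criterion." *Journal of Financial and Quantitative Analysis* 44 (2009), 1103–24.
13. T. Kuosmanen. "Efficient Diversification According to Stochastic Dominance Criteria." *Management Science* 50 (2004), 1390–1406.
14. X. Mu, L. Pomatto, P. Strack, and O. Tamuz. "From Blackwell Dominance in Large Samples to Rényi Divergences and Back Again." *Econometrica* 89 (2021), 475–506.
15. ———. "Monotone Additive Statistics." *Econometrica* 92 (2024), 995–1031. Earlier version, arXiv:2102.00618.
16. T. Post. "Empirical Tests for Stochastic Dominance Efficiency." *Journal of Finance* 58 (2003), 1905–31.
17. T. Post, Y. Fang, and M. Kopa. "Linear Tests for Decreasing Absolute Risk Aversion Stochastic Dominance." *Management Science* 61 (2015), 1615–29.
18. M. Rabin and G. Weizsäcker. "Narrow Bracketing and Dominated Choices." *American Economic Review* 99 (2009), 1508–43.
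19. R. M. Starr. "Quasi-Equilibria in Markets with Non-Convex Preferences." *Econometrica* 37 (1969), 25–38.
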